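\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tp}{\intercal}
\newcommand{\TC}{T^2_{\mathrm{DAG}\text{-}\chi^2}}
\newcommand{\TZ}{T_{\mathrm{DAG}\text{-}Z}}

\begin{document}

\title{T2-DAG revisited: a short proof of asymptotic normality via step-down regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\textbf{Motivation:} The T2-DAG test of Jin and Wang compares two high-dimensional mean vectors with the help of a known directed acyclic graph. Its calibration rests on their theorem that the standardized statistic is asymptotically normal under the null hypothesis. Their proof uses random matrix concentration and a long calculation of mixed moments.\\
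\textbf{Results:} We prove the theorem from one exact identity, one mean and one variance. The identity writes the statistic as a $\chi^2_p$ variable, plus a sum of independent centered terms, plus a nonnegative term. The only limit theorem needed is the central limit theorem for i.i.d.\ variables. The argument removes one of the two growth conditions in the original statement, and we show that the other is necessary. The same identity gives the exact asymptotic power.\\
\textbf{Supplementary information:} Complete proofs follow the Discussion.
\end{abstract}

\section{Introduction}

Gene expression studies often ask whether a whole pathway behaves differently in two groups of subjects. A pathway may contain more genes than the study has subjects, so its covariance matrix is hard to estimate from the data alone. Pathway databases record which genes act on which others, and this knowledge can make up for the missing observations.

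In mathematical terms, we observe independent vectors ${\bf x}^{(l)}_i\sim\mathcal N(\bm\mu_l,\Sigma)$ in $\mathbb R^p$, for $i=1,\dots,n_l$ and $l=1,2$, and test $H_0:\bm\mu_1=\bm\mu_2$. Put $n=n_1+n_2$, $N=n_1n_2/n$ and
\[
{\bf y}=\sqrt N\,(\overline{\bf x}^{(1)}-\overline{\bf x}^{(2)}).
\]
The pathway is a known directed acyclic graph (DAG) on $\{1,\dots,p\}$. It has $N_e$ edges, its largest in-degree is $d$, and $p_0$ of its vertices have a parent.

The statistic of \citet{hotelling} is ${\bf y}^\tp\widehat\Sigma^{-1}{\bf y}$, where $\widehat\Sigma$ is the pooled sample covariance matrix. It is undefined for $p>n-2$. The tests of \citet{bai} and \citet{srivastava} avoid the inversion by leaving correlations out of the quadratic form. \citet{hu} and \citet{shin} add up coordinatewise or blockwise likelihood ratio statistics and obtain normal limits under mixing conditions. Closer to our setting, \citet{li} band the Cholesky factor of the precision matrix and study the resulting statistic as a sum of regression terms. These results concern other statistics and do not cover the one considered here.

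The T2-DAG test of \citet{jin} estimates $\Sigma^{-1}$ by regressing each gene on its parents. Their main result (their Theorem~1) gives a standard normal null limit when $d=o(n)$, $d\log p_0=O(n)$ and $N_e=o(n\sqrt p)$. Theirs is the only earlier proof that we know. It compares the statistic with the oracle form ${\bf y}^\tp\Sigma^{-1}{\bf y}$. To control the difference, it uses singular value tail bounds \citep[Theorem~6.1]{wainwright}, an operator norm estimate uniform over all parent sets, and a six-part lemma on least squares. It then computes the means and variances of three error sums, including fourth-order terms that couple pairs of genes.

We shorten the proof by comparing the statistic with a different $\chi^2_p$ variable. Each summand of the statistic is a scaled squared prediction error. Dividing the errors by their exact conditional standard deviations gives independent standard normal variables $\xi_j$, and under $H_0$ the statistic equals
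\[
\sum_{j=1}^p(1+h_j)\,\rho_j\,\xi_j^2 .
\]
Here the $\rho_j$ are independent with mean one, and $h_j\ge0$ is a leverage. All dependence between genes enters through the $h_j$. Their contribution is nonnegative, so its expectation is enough to control it. No concentration inequality, union bound or covariance between leverages is needed.

The distributional ingredients are classical. Obtaining independent statistics from successive regressions is the step-down idea of \citet{roy}; see \citet{andersson} for normal regression models on a DAG. The law of $h_j$ is that of Hotelling's statistic, and we derive it by the textbook rotation argument \citep[Section~5.2]{anderson}. Conditioning on earlier genes and the equality $\E\rho_j=1$ already appear in \citet{jin}. Our contribution is the choice of comparison variable and the use of positivity, which make the remaining machinery unnecessary.

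\section{Methods}

The model and the statistic are those of \citet{jin}. Number the genes in a topological order, so that the parent set $S_j$ of gene $j$ lies in $\{1,\dots,j-1\}$. With $s_j=|S_j|$, we have $d=\max_js_j$ and $N_e=\sum_js_j$. A subscript $j$ or $S_j$ selects entries of a vector or columns of a matrix. Limits are taken as $n_1,n_2\to\infty$, and the graph and all parameters may vary with the sample sizes.

The centered observations obey the structural equation model
\begin{equation}\label{sem}
{\bf x}^{(l)}_i-\bm\mu_l=Q^\tp({\bf x}^{(l)}_i-\bm\mu_l)+\bm\epsilon^{(l)}_i,
\qquad \bm\epsilon^{(l)}_i\overset{\text{i.i.d.}}{\sim}\mathcal N({\bf 0},R),
\end{equation}
where $Q=(q_{kj})$ and $R$ are unknown.

\begin{assumption}
The matrix $R$ is diagonal, with positive entries $r_1,\dots,r_p$.
\end{assumption}
\begin{assumption}
If $k\notin S_j$, then $q_{kj}=0$.
\end{assumption}
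\begin{assumption}
The largest in-degree satisfies $d=o(n)$.
\end{assumption}

\noindent
The original Assumption~2 also asks that every edge have a nonzero coefficient, which we do not need. As $Q$ is strictly upper triangular, $\Sigma$ is positive definite and $\Sigma^{-1}=(I-Q)R^{-1}(I-Q)^\tp$. Write ${\bf q}_j=(q_{kj})_{k\in S_j}$.

Regress gene $j$ by least squares on an intercept, the group indicator and the genes in $S_j$. Let $\widehat{\bf q}_j$ be the fitted coefficients of the parents, let $\mathrm{RSS}_j$ be the residual sum of squares, and put $\widehat r_j=\mathrm{RSS}_j/(n-s_j-4)$. These estimates, with zeros elsewhere, form $\widehat Q$ and $\widehat R$. The two T2-DAG statistics are
\begin{gather}
\TC={\bf y}^\tp(I-\widehat Q)\widehat R^{-1}(I-\widehat Q)^\tp{\bf y}
=\sum_{j=1}^p\frac{(y_j-{\bf y}_{S_j}^\tp\widehat{\bf q}_j)^2}{\widehat r_j},\label{stat}\\
\TZ=\frac{\TC-p}{\sqrt{2p}}.\nonumber
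\end{gather}
We begin with their behavior under the null hypothesis.

\begin{theorem}\label{thm1}
Let Assumptions 1--2 and $H_0$ hold. If $n\ge d+7$, there is a variable $U\sim\chi^2_p$, defined on the same probability space as the data, such that
\begin{equation}\label{bound}
\E\,\bigl|\TC-U\bigr|\le\sqrt{\frac{6p}{n-d-6}}+\frac{N_e}{n-d-3}.
\end{equation}
If moreover Assumption 3 holds, $p\to\infty$ and $N_e=o(n\sqrt p)$, then
\begin{equation}\label{clt}
\TZ\to\mathcal N(0,1)\quad\text{in distribution.}
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{jin} and dispenses with their condition $d\log p_0=O(n)$. The requirement $p\to\infty$ is also theirs: it is stated at the start of their supplement. It cannot be omitted, because $\TZ\ge-\sqrt{p/2}$.

For alternatives, put $\bm\delta=\bm\mu_1-\bm\mu_2$ and $\Delta_j=\bm\delta_{S_j}^\tp(\Sigma_{S_j,S_j})^{-1}\bm\delta_{S_j}$, where $\Sigma_{S_j,S_j}$ is the covariance matrix of the parents and $\Delta_j=0$ if there are none. Jin and Wang measure the signal by
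\[
D_{\mathrm{KL}}=\bm\delta^\tp\Sigma^{-1}\bm\delta
\qquad\text{and}\qquad
D_{\mathrm{DAG}}=\sum_{j=1}^p\Delta_j .
\]
Let $z$ be a standard normal variable and $z_{\alpha/2}$ its upper $\alpha/2$ quantile. The level-$\alpha$ test rejects when $|\TZ|\ge z_{\alpha/2}$.

\begin{theorem}\label{thm2}
Let Assumptions 1--3 hold, with $p\to\infty$, $N_e=o(n\sqrt p)$ and $D_{\mathrm{DAG}}=o(\sqrt p)$. Put $\tau=ND_{\mathrm{KL}}/\sqrt{2p}$. Then for each $\alpha\in(0,1)$,
\[
\Pb\bigl(|\TZ|\ge z_{\alpha/2}\bigr)-\Pb\bigl(|z+\tau|\ge z_{\alpha/2}\bigr)\to0 .
\]
In particular, the power tends to one whenever $\tau\to\infty$.
\end{theorem}

Theorem~2 of \citet{jin} gives the asymptotic lower bound $\Pb(|z|\le\tau-z_{\alpha/2})$ for the power, assuming $D_{\mathrm{DAG}}\asymp p^\beta$ and $D_{\mathrm{KL}}\asymp p^{1/2}N^{-\gamma}$ with $0<\beta<1/2<\gamma$. This follows from Theorem~\ref{thm2}, since $|z|\le\tau-z_{\alpha/2}$ implies $|z+\tau|\ge z_{\alpha/2}$.

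\begin{remark}\label{rem1}
The condition on the number of edges is sharp. Under Assumptions 1--3 and $H_0$, the convergence \eqref{clt} implies $N_e=o(n\sqrt p)$.
\end{remark}

\begin{remark}\label{rem2}
Jin and Wang justify the $\chi^2_p$ calibration of $\TC$ only when $p$ and $N_e$ are both $o(n)$, and they ask about the gap between this theory and their simulations. In fact, under $H_0$, Assumptions 1--3 and $N_e=o(n\sqrt p)$,
\[
\sup_t\,\bigl|\Pb(\TC\le t)-\Pb(\chi^2_p\le t)\bigr|\to0,
\]
whether or not $p$ diverges.
\end{remark}

\section{Discussion}

The two terms of \eqref{bound} are the costs of estimating $R$ and $Q$, respectively. The first is $o(\sqrt p)$ as soon as $n-d\to\infty$. The second bounds a bias, for the proof gives the exact null mean
\begin{equation}\label{mean}
\E\,\TC=p+\sum_{j=1}^p\frac{s_j}{n-s_j-3}.
\end{equation}
Our form of Assumption~2 allows redundant edges, provided the graph stays acyclic. By \eqref{mean}, each one raises the null mean by about $1/n$ when $d=o(n)$. This is consistent with the slight increase in type I error that Jin and Wang report for such graphs.

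Like the original theory, our results require Gaussian errors, a diagonal $R$ and a graph with no missing edges. These conditions make the $\xi_j$ exactly independent, and we make no claim when they fail.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of Theorems}

We assume $n\ge d+7$, which holds eventually under Assumption~3. We use the elementary inverse moments of $K\sim\chi^2_k$ for $k>4$:
\begin{equation}\label{inv}
\E K^{-1}=\frac1{k-2},\qquad \E K^{-2}=\frac1{(k-2)(k-4)}.
\end{equation}

We first remove the group means. Let $X$ be the $n\times p$ data matrix, and let ${\bf g}_1,{\bf g}_2\in\mathbb R^n$ be the indicators of the two groups. Choose an $n\times(n-2)$ matrix $\Gamma$ whose columns are an orthonormal basis of $\{{\bf g}_1,{\bf g}_2\}^\perp$, and put $V=\Gamma^\tp X$. Minimizing over the intercept and the group effect reduces the $j$th least squares criterion to $\|V_j-V_{S_j}{\bf q}\|^2$. Thus $\widehat{\bf q}_j$ and $\mathrm{RSS}_j$ come from regressing $V_j$ on $V_{S_j}$.

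Next, ${\bf y}=X^\tp{\bf u}$ for the unit vector ${\bf u}=\sqrt N({\bf g}_1/n_1-{\bf g}_2/n_2)$. The matrix $[\Gamma~{\bf u}]$ has orthonormal columns, so the rows of $V$ and the vector ${\bf y}-\sqrt N\bm\delta$ are i.i.d.\ $\mathcal N({\bf 0},\Sigma)$. Stacking the $j$th coordinate of \eqref{sem} over the $n$ subjects and multiplying by $\Gamma^\tp$ and ${\bf u}^\tp$ gives
\begin{equation}\label{reg}
V_j=V_{S_j}{\bf q}_j+\sqrt{r_j}\,{\bf e}_j,
\qquad
y_j={\bf y}_{S_j}^\tp{\bf q}_j+\sqrt{r_j}\,(\lambda_j+\eta_j).
\end{equation}
Here $({\bf e}_j,\eta_j)$, $j=1,\dots,p$, are independent standard normal vectors in $\mathbb R^{n-1}$, and the constants $\lambda_j=\sqrt{N/r_j}\,(\delta_j-\bm\delta_{S_j}^\tp{\bf q}_j)$ vanish under $H_0$.

Let $\F_j$ be the $\sigma$-field generated by $({\bf e}_k,\eta_k)$, $k\le j$. The matrix $V_{S_j}$ has full column rank almost surely, and we define
\[
h_j={\bf y}_{S_j}^\tp(V_{S_j}^\tp V_{S_j})^{-1}{\bf y}_{S_j}\ge0,
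\qquad \rho_j=r_j/\widehat r_j .
\]
Terms involving an empty $S_j$ are read as zero. By \eqref{reg} and the topological order, $V_{S_j}$, ${\bf y}_{S_j}$ and $h_j$ are $\F_{j-1}$-measurable.

The first lemma is the step-down argument.

\begin{lemma}\label{lem1}
There are standard normal variables $\xi_1,\dots,\xi_p$ such that
\begin{equation}\label{identity}
\TC=\sum_{j=1}^p\rho_j\bigl(\lambda_j+\sqrt{1+h_j}\,\xi_j\bigr)^2 .
\end{equation}
The pair $(\xi_j,\rho_j)$ is $\F_j$-measurable, and $\xi_j$, $\rho_j$ and $\F_{j-1}$ are mutually independent. Moreover, $\E\rho_j=1$ and $\operatorname{Var}\rho_j=2/(n-s_j-6)$.
\end{lemma}

\begin{proof}
Put ${\bf a}=V_{S_j}(V_{S_j}^\tp V_{S_j})^{-1}{\bf y}_{S_j}$, and let $P$ project $\mathbb R^{n-2}$ onto the orthogonal complement of the columns of $V_{S_j}$. Then $\|{\bf a}\|^2=h_j$ and $P{\bf a}={\bf 0}$. Substituting \eqref{reg} in $\widehat{\bf q}_j=(V_{S_j}^\tp V_{S_j})^{-1}V_{S_j}^\tp V_j$ gives
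\[
y_j-{\bf y}_{S_j}^\tp\widehat{\bf q}_j=\sqrt{r_j}\,(\lambda_j+\eta_j-{\bf a}^\tp{\bf e}_j),
\qquad
\mathrm{RSS}_j=r_j\|P{\bf e}_j\|^2 .
\]
With $\xi_j=(\eta_j-{\bf a}^\tp{\bf e}_j)/\sqrt{1+h_j}$, formula \eqref{stat} becomes \eqref{identity}. Both $\xi_j$ and $\rho_j=(n-s_j-4)/\|P{\bf e}_j\|^2$ are $\F_j$-measurable.

Given $\F_{j-1}$, the quantities ${\bf a}$ and $P$ are fixed. Hence, conditionally, $\xi_j\sim\mathcal N(0,1)$ and $\|P{\bf e}_j\|^2\sim\chi^2_{n-s_j-2}$, and the two are independent because $P{\bf a}={\bf 0}$. This conditional law is nonrandom, so the pair is independent of $\F_{j-1}$. The moments of $\rho_j$ follow from \eqref{inv}.
\end{proof}

The second lemma is Hotelling's distribution, applied to the parents of one gene.

\begin{lemma}\label{lem2}
If $s_j\ge1$, then $h_j=\|{\bf w}\|^2/K$, where ${\bf w}=(\Sigma_{S_j,S_j})^{-1/2}{\bf y}_{S_j}$ and $K\sim\chi^2_{n-s_j-1}$ is independent of ${\bf w}$. Consequently, for every $j$,
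\[
\E h_j=\frac{s_j+N\Delta_j}{n-s_j-3}.
\]
\end{lemma}

\begin{proof}
Condition on ${\bf w}$, which is independent of $V$, and take an orthogonal matrix $O$ with first column ${\bf w}/\|{\bf w}\|$. The $(n-2)\times s_j$ matrix $M=V_{S_j}(\Sigma_{S_j,S_j})^{-1/2}O$ has i.i.d.\ standard normal entries, and $h_j=\|{\bf w}\|^2\,[(M^\tp M)^{-1}]_{11}$. By block inversion, $K=1/[(M^\tp M)^{-1}]_{11}$ is the squared distance from the first column of $M$ to the span of the other $s_j-1$ columns. Its law is therefore $\chi^2_{n-s_j-1}$, whatever the value of ${\bf w}$. Now use \eqref{inv} and $\E\|{\bf w}\|^2=s_j+N\Delta_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By Lemma~\ref{lem1}, the $2p$ variables $\xi_j,\rho_j$ are mutually independent, so $U=\sum_j\xi_j^2\sim\chi^2_p$. Under $H_0$ we have $\lambda_j=\Delta_j=0$, and \eqref{identity} reads
\[
\TC-U=J_1+J_2,\qquad
J_1=\sum_{j=1}^p(\rho_j-1)\xi_j^2,\qquad
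J_2=\sum_{j=1}^ph_j\rho_j\xi_j^2 .
\]
The terms of $J_1$ are independent and centered, and $\E\xi_j^4=3$. The terms of $J_2$ are nonnegative, and each is a product of three independent factors. The two lemmas therefore give
\[
\E J_1^2=\sum_{j=1}^p\frac{6}{n-s_j-6}\le\frac{6p}{n-d-6},
\qquad
\E|J_2|=\sum_{j=1}^p\E h_j\le\frac{N_e}{n-d-3}.
\]
This proves \eqref{bound}, and taking expectations in the decomposition proves \eqref{mean}.

If $d=o(n)$ and $N_e=o(n\sqrt p)$, the right side of \eqref{bound} is $o(\sqrt p)$. Hence $\TZ=(U-p)/\sqrt{2p}+o_P(1)$. As $p\to\infty$, the central limit theorem for i.i.d.\ $\chi^2_1$ variables gives \eqref{clt}.
\end{proof}

The main theorem is now proved. The remaining proofs concern the power and the two remarks. In them, $U$, $J_1$ and $J_2$ are defined as above, and $b=\E J_2=\sum_j\E h_j$. Note that $\E\rho_j^2\le3$.

\begin{proof}[Proof of Theorem \ref{thm2}]
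Put $\Lambda=\sum_j\lambda_j^2=ND_{\mathrm{KL}}=\tau\sqrt{2p}$. Expanding \eqref{identity} gives $\TC=U+\Lambda+J_1+J_2+J_3+J_4$, where
\[
J_3=\sum_{j=1}^p\lambda_j^2(\rho_j-1),
\qquad
J_4=2\sum_{j=1}^p\lambda_j\sqrt{1+h_j}\,\rho_j\xi_j .
\]
As before, $\E J_1^2=o(p)$. By Lemma~\ref{lem2} and $N\le n$,
\[
\E|J_2|=b\le\frac{N_e+ND_{\mathrm{DAG}}}{n-d-3}=o(\sqrt p).
\]
In both $J_3$ and $J_4$, the $j$th term is $\F_j$-measurable and has mean zero given $\F_{j-1}$. The terms of each sum are thus uncorrelated, and
\[
\frac{\E J_3^2}{2p}\le\frac{2\tau^2}{n-d-6},
\qquad
\frac{\E J_4^2}{2p}\le\frac{12\,\tau\,(1+b)}{\sqrt{2p}} .
\]
Both bounds are $o((1+\tau)^2)$, so
\[
\TZ=\frac{U-p}{\sqrt{2p}}+\tau+(1+\tau)\,o_P(1).
\]
Every subsequence has a further subsequence along which $\tau\to\tau_0\in[0,\infty]$. If $\tau_0<\infty$, then $\TZ\to\mathcal N(\tau_0,1)$ in distribution. If $\tau_0=\infty$, then $\TZ\to\infty$ in probability. In either case the two probabilities in the theorem have the same limit.
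\end{proof}

\begin{proof}[Proof of Remark \ref{rem1}]
Under $H_0$, we have $\|{\bf w}\|^2\sim\chi^2_{s_j}$ in Lemma~\ref{lem2}, so
\[
\E h_j^2=\frac{s_j(s_j+2)}{(n-s_j-3)(n-s_j-5)}\le6\,(\E h_j)^2 .
\]
Since $\E(\rho_j^2\xi_j^4)\le9$, Minkowski's inequality gives $\E J_2^2\le54\,b^2$.

Suppose that \eqref{clt} holds but $N_e\ne o(n\sqrt p)$. Because $b\ge N_e/n$, there is a subsequence along which $\sqrt{2p}/b\to c\in[0,\infty)$. Along it, the variables
\[
\frac{\sqrt{2p}}{b}\,\TZ=\frac{(U-p)+J_1+J_2}{b}
\]
have bounded second moments and converge in distribution to $cz$. By uniform integrability their means tend to zero. But each has mean one, a contradiction.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem2}]
By passing to subsequences, we may assume that $p$ is constant or tends to infinity. In both cases $(U-p)/\sqrt{2p}$ has a continuous limiting distribution, and by \eqref{bound} $\TZ$ has the same one. Distribution functions that converge to a continuous distribution function converge uniformly, which proves the claim.
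\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(2003)]{anderson}
T.~W. Anderson. \emph{An Introduction to Multivariate Statistical Analysis}. Wiley, third edition, 2003.

\bibitem[Andersson and Perlman(1998)]{andersson}
S.~A. Andersson and M.~D. Perlman. Normal linear regression models with recursive graphical Markov structure. \emph{Journal of Multivariate Analysis}, 66:133--187, 1998.

\bibitem[Bai and Saranadasa(1996)]{bai}
Z.~Bai and H.~Saranadasa. Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica}, 6:311--329, 1996.

\bibitem[Hotelling(1931)]{hotelling}
H.~Hotelling. The generalization of Student's ratio. \emph{Annals of Mathematical Statistics}, 2:360--378, 1931.

\bibitem[Hu et~al.(2019)]{hu}
Z.~Hu, T.~Tong, and M.~G. Genton. Diagonal likelihood ratio test for equality of mean vectors in high-dimensional data. \emph{Biometrics}, 75:256--267, 2019.

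\bibitem[Jin and Wang(2021)]{jin}
J.~Jin and Y.~Wang. T2-DAG: a powerful test for differentially expressed gene pathways via graph-informed structural equation modeling. arXiv:2105.07570, 2021.

\bibitem[Li et~al.(2017)]{li}
J.~Li, Y.~Qiu, and L.~Li. A neighborhood-assisted Hotelling's $T^2$ test for high-dimensional means. arXiv:1712.01798, 2017.

\bibitem[Roy(1958)]{roy}
J.~Roy. Step-down procedure in multivariate analysis. \emph{Annals of Mathematical Statistics}, 29:1177--1187, 1958.

\bibitem[Shin et~al.(2026)]{shin}
M.~Shin, K.~Seo, S.~H. Lee, and J.~Lim. Block-independent likelihood ratio testing for high-dimensional mean vectors with applications to matrix-variate data. arXiv:2605.21848, 2026.

\bibitem[Srivastava and Du(2008)]{srivastava}
M.~S. Srivastava and M.~Du. A test for the mean vector with fewer observations than the dimension. \emph{Journal of Multivariate Analysis}, 99:386--402, 2008.

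\bibitem[Wainwright(2019)]{wainwright}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}

\end{document}
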